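\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{proposition}{Proposition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{f^\star}
\newcommand{\fhat}{\hat f}

\begin{document}

\title{A note on posterior mass bounds under local prior support conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin, Hong and Walker bound the posterior probability of a set of densities using only a local support condition on the prior and the Hellinger errors of the predictive densities restricted to that set. We give a shorter, self-contained proof: one identity, followed by the inequalities of Markov and Chebyshev. As originally stated, the bound is false when the prior concentration rate is too slow. We prove it under a restriction on that rate which includes every case reached by the original argument, and we show that the restriction cannot be relaxed.

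\medskip

\emph{Keywords and phrases:} Density estimation; Hellinger distance; Markov's inequality; predictive density; pseudo-posterior.
\end{abstract}

\section{Introduction}
\label{S:intro}

General theorems on posterior convergence rates, such as those of \citet{ggv2000}, \citet{shen2001}, and \citet{walker2007}, ask two things of a prior. It must place enough mass near the true density, and it must not be spread over too rich a model. \citet{mhw2012}, henceforth MHW, study what the first requirement gives by itself. Their main result on the ordinary posterior, Proposition~2 of their paper, says that a set loses posterior mass exponentially fast if the predictive densities restricted to it are, on average, far from the truth. Their proof, the only one we know, combines a second-moment bound for an additive martingale with a lemma of \citet{ggv2000}.

This note gives a more direct proof. Section~\ref{S:density} fixes the notation and recalls the statement. In Section~\ref{S:posterior} we write the posterior probability exactly in terms of three random variables: two have mean at most one, and the third is a sum of conditionally independent terms. No outside lemma is needed. The statement in MHW cannot be proved in its printed generality, because a condition relating its two rates is missing. We supply the condition, and Section~\ref{S:sharp} gives a counterexample at and beyond its boundary. Section~\ref{S:pseudo} shows that the same calculation yields the other two propositions of MHW, one of them with a corrected and sharp constant.

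\section{Bayesian density estimation}
\label{S:density}

Let $\Pi$ be a prior on a set $\FF$ of densities with respect to a $\sigma$-finite measure $\mu$. We assume that $(f,y)\mapsto f(y)$ is jointly measurable and consider only measurable subsets of $\FF$. The data $Y_1,Y_2,\ldots$ are independent with density $\ftrue$. With $R_n(f)=\prod_{i=1}^n f(Y_i)/\ftrue(Y_i)$ and $R_0\equiv1$, the posterior is
\[
\Pi_n(A)=\frac1{I_n}\int_A R_n(f)\,\Pi(df),\qquad I_n=\int_\FF R_n(f)\,\Pi(df).
\]
Write $K(\ftrue,f)$ and $V(\ftrue,f)$ for the first and second moments of $\log\{\ftrue(Y_1)/f(Y_1)\}$. Write $H$ for the Hellinger distance, normalized so that
\[
h(\ftrue,f):=\tfrac12H(\ftrue,f)^2=1-\int(\ftrue f)^{1/2}\,d\mu .
\]
Throughout, $C>0$, $\eps_n\to0$ and $n\eps_n^2\to\infty$. The local support condition is that, for all large $n$,
\begin{equation}
\label{eq:support}
\Pi(B_n)\ge e^{-Cn\eps_n^2},\qquad B_n=\{f:K(\ftrue,f)\le\eps_n^2,\ V(\ftrue,f)\le\eps_n^2\}.
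\end{equation}
It ensures that $0<I_n<\infty$ almost surely, since $\E(I_n)\le1$ and $R_n(f)>0$ almost surely for each $f\in B_n$. As in MHW, an inequality holds \emph{in probability} if its probability tends to one.

For a set $A$ with $\Pi(A)>0$, let $L_i=\int_AR_i(f)\,\Pi(df)$. The restricted predictive density is
\[
\fhat_i^A(y)=\frac1{L_i}\int_Af(y)R_i(f)\,\Pi(df),
\]
with any fixed density used instead if $L_i=0$. Since $L_0=\Pi(A)$ and $L_i=L_{i-1}\fhat_{i-1}^A(Y_i)/\ftrue(Y_i)$, we have
\begin{equation}
\label{eq:bayes}
\Pi_n(A)=\frac{\Pi(A)}{I_n}\prod_{i=1}^n\frac{\fhat_{i-1}^A(Y_i)}{\ftrue(Y_i)}.
\end{equation}
For a sequence of sets $A_n$ of positive prior mass, put $S_n=\sum_{i=1}^nh(\ftrue,\fhat_{i-1}^{A_n})$.

Proposition~2 of MHW assumes \eqref{eq:support} and that, for some $\beta\in(0,1/2)$ and $D>(C+1)/2$,
\begin{equation}
\label{eq:sep}
S_n/n\ge Dn^{-\beta}\quad\text{in probability}.
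\end{equation}
It asserts that, for some $\kappa>0$,
\begin{equation}
\label{eq:claim}
\Pi_n(A_n)\le\Pi(A_n)e^{-\kappa n\delta_n^2}\quad\text{in probability},\qquad\delta_n^2=n^{-\beta}\wedge\eps_n^2.
\end{equation}

\section{Posterior mass away from $\ftrue$}
\label{S:posterior}

The following bound needs no assumption on how far $A_n$ is from $\ftrue$.

\begin{proposition}
\label{prop:main}
If $\Pi$ satisfies \eqref{eq:support}, then for any sets $A_n$ of positive prior mass and any $c>C+1$,
\[
\Pi_n(A_n)\le\Pi(A_n)\,e^{cn\eps_n^2-2S_n}\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}
Draw $g$ from $\Pi(\cdot\mid B_n)$, independently of the data. Write $h_i=h(\ftrue,\fhat_{i-1}^{A_n})$ and
\[
Z=\prod_{i=1}^ne^{h_i}\Bigl\{\frac{\fhat_{i-1}^{A_n}(Y_i)}{\ftrue(Y_i)}\Bigr\}^{1/2},\qquad
W=\frac{\Pi(B_n)R_n(g)}{I_n},\qquad
T=-\log R_n(g).
\]
Then \eqref{eq:bayes} reads
\begin{equation}
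\label{eq:identity}
\Pi_n(A_n)=\frac{\Pi(A_n)}{\Pi(B_n)}\,e^{-2S_n}\,Z^2\,W\,e^T .
\end{equation}
Given $Y_1,\ldots,Y_{i-1}$, the $i$th factor of $Z$ has mean $e^{h_i}(1-h_i)\le1$, so $\E(Z)\le1$. Given the data, $W$ has mean $\Pi_n(B_n)\le1$. Given $g$, $T$ is a sum of $n$ independent terms, each with mean and variance at most $\eps_n^2$. By the inequalities of Markov and Chebyshev, for any $t>0$,
\begin{equation}
\label{eq:tails}
Z\le e^t,\qquad W\le e^t,\qquad T\le n\eps_n^2+t,
\end{equation}
except on an event of probability at most $2e^{-t}+n\eps_n^2/t^2$. Insert \eqref{eq:tails} and \eqref{eq:support} in \eqref{eq:identity}, with $4t=(c-C-1)n\eps_n^2$. This gives the stated bound, and the exceptional probability vanishes because $n\eps_n^2\to\infty$.
\end{proof}

The result of MHW now follows by substitution.

\begin{proposition}
\label{prop:mhw}
Suppose that \eqref{eq:support} and \eqref{eq:sep} hold for some $\beta\in(0,1)$ and $D>0$, and that
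\begin{equation}
\label{eq:range}
\limsup_{n\to\infty}n^\beta\eps_n^2<\frac{2D}{C+1}.
\end{equation}
Then $\Pi_n(A_n)\le\Pi(A_n)e^{-\kappa n^{1-\beta}}$ in probability for some $\kappa>0$. In particular, \eqref{eq:claim} holds.
\end{proposition}

\begin{proof}
Choose $\lambda>\limsup n^\beta\eps_n^2$ and $c>C+1$ such that $\kappa=2D-c\lambda>0$. Then $cn\eps_n^2-2S_n\le-\kappa n^{1-\beta}$ in probability. Apply Proposition~\ref{prop:main}, and note that $n^{1-\beta}\ge n\delta_n^2$.
\end{proof}

For $D>(C+1)/2$, condition \eqref{eq:range} is automatic when $\eps_n^2\le n^{-\beta}$ for large $n$. This is the case in which the last display of the proof in MHW is justified. Proposition~\ref{prop:main} also gives a version valid for every $\eps_n$: if $r_n\ge\eps_n^2$, $D>(C+1)/2$, and $S_n/n\ge Dr_n$ in probability, then $\Pi_n(A_n)\le\Pi(A_n)e^{-\kappa nr_n}$ in probability, with $\kappa=2D-c$ for any $c\in(C+1,2D)$. One may take $r_n=n^{-\beta}\vee\eps_n^2$, or simply $r_n=\eps_n^2$.

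Two steps of the earlier proof have disappeared. First, following \citet{walker2004}, MHW center the square roots of the ratios in \eqref{eq:bayes} and add them. They must then bound the second moment of the resulting martingale and return from sums to products by the arithmetic--geometric mean inequality. Their bound on the fluctuations, of order $n^{1/2}$, is the source of the restriction $\beta<1/2$. Here the product is kept intact, and only its mean is used. Second, MHW bound $I_n$ by Lemma~8.1 of \citet{ggv2000}, whose proof uses Jensen's inequality and the moments of a prior-averaged log-likelihood ratio. Here that lemma is replaced by the observation that a posterior probability, $\Pi_n(B_n)$, is at most one.

Both devices have precedents. The inequality $\E(Z)\le1$ comes from a construction of \citet{vovk1987}, which \citet[Lemma~4]{hutter2007} use to bound Hellinger sums in sequence prediction. For restricted predictive densities, \citet[Theorem~4]{walker2004}, \citet{walker2007}, and \citet[Lemma~3]{mh2012} use the conditional mean $1-h_i$ together with a deterministic lower bound on every $h_i$. Keeping the random factors $e^{h_i}$ in the product is what accommodates \eqref{eq:sep}, which constrains only the sum, and only in probability. The bound on $W$ is the one-draw importance sampling lower bound for a marginal likelihood \citep[e.g.,][]{gogate2007}; it is also close in spirit to Lemma~2 of \citet{shen2001}. What this note adds is their combination in \eqref{eq:identity}, and the examples below.

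\section{Necessity of the rate restriction}
\label{S:sharp}

For $\theta\ge0$, let $f_\theta$ be the uniform density on $(0,e^\theta)$, and take $\ftrue=f_0$. Almost surely all observations lie in $(0,1)$, so
\begin{equation}
\label{eq:uniform}
R_n(f_\theta)=e^{-n\theta},\quad K(\ftrue,f_\theta)=\theta,\quad V(\ftrue,f_\theta)=\theta^2,\quad h(\ftrue,f_\theta)=1-e^{-\theta/2}.
\end{equation}
Thus the posterior is not random, and $B_n=\{f_\theta:\theta\le\eps_n^2\}$ once $\eps_n\le1$. This family shows that \eqref{eq:range} can be neither dropped nor weakened, even to allow equality.

\begin{proposition}
\label{prop:counter}
Let $\beta\in(0,1/2)$, $C=\beta/(1-\beta)$, and $D>(C+1)/2$. Let $\eps_n^2=\lambda n^{-\beta}$ with $\lambda\ge2D/(C+1)$. There are a prior satisfying \eqref{eq:support} and sets $A_n$ satisfying \eqref{eq:sep} for which \eqref{eq:claim} fails for every $\kappa>0$.
\end{proposition}

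\begin{proof}
Give $\theta$ the distribution function $F(s)=\exp\{-C\lambda(\lambda/s)^{1/C}\}$, $s>0$. Since $\beta/C=1-\beta$,
\[
F(u\eps_n^2)=\exp(-Cu^{-1/C}n\eps_n^2),\qquad u>0.
\]
Taking $u=1$ gives \eqref{eq:support}. The weighted arithmetic--geometric mean inequality gives $u+Cu^{-1/C}\ge C+1$, so $e^{-ns}F(s)\le e^{-(C+1)n\eps_n^2}$ for all $s>0$. Integrating by parts and splitting the range at $s=1$,
\[
I_n=\int_0^\infty ne^{-ns}F(s)\,ds\le ne^{-(C+1)n\eps_n^2}+e^{-n}\le(n+1)e^{-(C+1)\lambda n^{1-\beta}}
\]
for large $n$.

For large $n$, define $s_n$ by $1-e^{-s_n/2}=Dn^{-\beta}$, so that $s_n\sim2Dn^{-\beta}$, and let
\[
A_n=\{f_\theta:s_n\le\theta\le s_n+1/n\}.
\]
This set has positive prior mass. Every mixture of its members is at most $e^{-s_n}$ on $(0,1)$, so every term of $S_n$ is at least $Dn^{-\beta}$, and \eqref{eq:sep} holds. On the other hand, almost surely,
\[
\frac{\Pi_n(A_n)}{\Pi(A_n)}\ge\frac{e^{-ns_n-1}}{I_n}\ge\exp\bigl[\{(C+1)\lambda-2D+o(1)\}n^{1-\beta}\bigr].
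\]
Here $(C+1)\lambda-2D\ge0$, and $n\delta_n^2=n^{1-\beta}$ because $\lambda>1$. So, for any $\kappa>0$, the right side eventually exceeds $e^{-\kappa n\delta_n^2}$.
\end{proof}

For instance, $\beta=1/3$, $C=1/2$, $D=1$ and $\lambda=2$ meet all the hypotheses printed in MHW, yet the posterior mass of $A_n$ exceeds its prior mass by a factor of at least $\exp[\{1+o(1)\}n^{2/3}]$.

\section{Pseudo-posterior and predictive density rates}
\label{S:pseudo}

The pseudo-posterior of \citet{walker.hjort.2001} is
\[
\tilde\Pi_n(A)=\frac1{\tilde I_n}\int_AR_n(f)^{1/2}\,\Pi(df),\qquad\tilde I_n=\int_\FF R_n(f)^{1/2}\,\Pi(df).
\]
It is well known to converge at rate $\eps_n$ under a local support condition alone \citep{zhang2006,bpy2019,lhuillier2023}. Proposition~3 of MHW states the result below for $M^2>(C+1)/2$. That constant is too small: the Hellinger affinity is $1-H^2/2$, not $1-H^2$, and the square root acts on the likelihood but not on the prior mass. The threshold we obtain matches the one in \citet[Lemma~1]{nguyen2026}, stated there for a uniform-norm prior mass condition.

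\begin{proposition}
\label{prop:pseudo}
Let $A_n=\{f:H(\ftrue,f)>M\eps_n\}$, where $M>0$. If \eqref{eq:support} holds and $M^2>2C+1$, then $\tilde\Pi_n(A_n)\to0$ in probability. For every $C>0$ and $M^2<2C+1$, the conclusion can fail.
\end{proposition}

\begin{proof}
Keep $g$ and $T$ from the proof of Proposition~\ref{prop:main}, and redefine
\[
Z=e^{M^2n\eps_n^2/2}\int_{A_n}R_n(f)^{1/2}\,\Pi(df),\qquad W=\frac{\Pi(B_n)R_n(g)^{1/2}}{\tilde I_n}.
\]
For $f\in A_n$ we have $\E\{R_n(f)^{1/2}\}=\{1-h(\ftrue,f)\}^n\le e^{-M^2n\eps_n^2/2}$, so $\E(Z)\le1$. Given the data, $W$ has mean $\tilde\Pi_n(B_n)\le1$. Hence \eqref{eq:tails} holds with the same probability bound, and then
\[
\tilde\Pi_n(A_n)=\frac{e^{-M^2n\eps_n^2/2}\,ZWe^{T/2}}{\Pi(B_n)}\le\exp\bigl\{-\tfrac12(M^2-2C-1)n\eps_n^2+\tfrac52t\bigr\}.
\]
Taking $t=(M^2-2C-1)n\eps_n^2/10$ proves the first claim.

For the second, use the family in \eqref{eq:uniform} and fix $u$ with $1\vee M^2<u<2C+1$. Let $x_1$ be a large integer and $x_{k+1}=x_k^4$. For each $k\ge1$, put prior mass $e^{-Cx_k}$ at $\theta=1/x_k$ and $e^{-\sqrt{x_k}}$ at $\theta=u/x_k$. Put the remaining mass at $\theta=1$. Set $\eps_n^2=1/x_k$ for $x_k^2\le n<x_{k+1}^2$. Then $\eps_n\to0$, $n\eps_n^2\ge x_k\to\infty$, and the atom at $1/x_k$ gives \eqref{eq:support}.

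Now let $n=x_k^2$ with $k$ large. Since $H(\ftrue,f_\theta)^2$ increases with $\theta$ and is asymptotic to $\theta$ at zero, $A_n$ contains every $f_\theta$ with $\theta\ge u/x_k$. The only other atoms are $1/x_k$ and those of index greater than $k$, and the latter have total prior mass $O(e^{-x_k^2})$. Bounding $\tilde I_n$ below by the contribution of the atom at $u/x_k$ gives
\[
\tilde\Pi_n(A_n^c)\le\frac{e^{-(C+1/2)x_k}+O(e^{-x_k^2})}{e^{-\sqrt{x_k}-ux_k/2}}\to0 .
\]
So $\tilde\Pi_n(A_n)\to1$ along this subsequence.
\end{proof}

Finally, Proposition~1 of MHW, which goes back to \citet{barron1987}, is the same calculation in expectation. Assume \eqref{eq:support} with the condition on $V$ removed from $B_n$, and take $W$ and $T$ as in the proof of Proposition~\ref{prop:main}. Then $\E(\log W)\le\log\E(W)\le0$ and $\E(T)\le n\eps_n^2$. Writing $\fhat_i=\fhat_i^\FF$ and using \eqref{eq:bayes} with $A=\FF$,
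\[
\sum_{i=1}^n\E\{K(\ftrue,\fhat_{i-1})\}=\E(-\log I_n)=-\log\Pi(B_n)+\E(\log W)+\E(T)\le(C+1)n\eps_n^2 .
\]
By convexity of $K$, the average $\bar f_n=n^{-1}\sum_{i=1}^n\fhat_{i-1}$ satisfies $\E\{K(\ftrue,\bar f_n)\}\le(C+1)\eps_n^2$.

\end{document}
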